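# Structure of noncritical doubling algorithms and their size for quadratic vector equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equation $Ax-\|x\|_1x=b$ can be solved by a doubling algorithm. We ask what such algorithms are in general, and which other quadratic vector equations they can solve. We consider sequences with $s_{j+1}=\Phi(s_j)$ and $s_{2j}=D(s_j)$ that converge geometrically to a point where the rational maps $\Phi$ and $D$ are defined. With no assumption on the derivatives of these maps, we prove that on each residue class modulo some integer such a sequence is eventually a rational function of $j$ and of finitely many sequences $\gamma^{j^l}$. As a consequence, for generic $A$ and $b$, the smallest algorithm of this kind that is rational in the data and solves a quadratic vector equation $Ax-q(x)=b$ with $\delta\ge7$ complex solutions has exactly $\delta-1$ variables. For general $q$ and $n\geq3$ unknowns this number is $2^n-1$. If $n\ge5$ and the components of $q$ are linearly independent, then $n$ variables suffice only for $Ax-(\mathbf 1^Tx)x=b$, up to linear transformations.

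## 1 Introduction

We study the quadratic vector equation
$$Ax-q(x)=b,\tag{1.1}$$
where $A\in\mathbb R^{n\times n}$, $b\in\mathbb R^n$, and the components of $q$ are quadratic forms. For $q(x)=(\mathbf 1^Tx)x$ and $x\ge0$, it is the equation $Ax-\|x\|_1x=b$ that arises from square roots of quasi-Toeplitz $M$-matrices. Wang, Kim and Meng [21] solved that equation by a structure-preserving doubling algorithm (SDA).

Doubling algorithms reach iterate number $2^k$ of a slower iteration in $k$ steps. They are standard for Riccati and unilateral matrix equations [2, 4, 17], and general constructions are given in [12, 13]. Extending them to other equations has been difficult. Poloni [16, Section 9] tried to carry cyclic and logarithmic reduction over to (1.1), and obtained forms of Newton's method instead. The doubling iteration of Guo and Liang [10] for stochastic Riccati equations uses matrices that grow at each step. To decide whether the equation of [21] is exceptional, we need a definition that does not presuppose a matrix pencil.

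**Definition 1.1.** A *doubling algorithm of size $m$* consists of a sequence $s_j\in\mathbb C^m$ and rational maps $\Phi,D$, defined at every $s_j$, such that
$$s_{j+1}=\Phi(s_j),\qquad s_{2j}=D(s_j),\qquad j\geq1.\tag{1.2}$$
It is *noncritical* if $s_j=s_*+O(\theta^j)$ for some $0<\theta<1$, and $\Phi,D$ are defined at $s_*$. It *computes $x_*$ over a field $K$* if $s_1$, $\Phi$ and $D$ have coefficients in $K$ and the entries of $x_*$ lie in $K(s_*)$.

Only $D$ is executed, and it produces $s_1,s_2,s_4,\dots$. For SDA, $s_j$ consists of the four coefficients of the $j$-fold composition of $Y\mapsto P+FY(I-QY)^{-1}E$. The classical examples all come from powers of a matrix, but there are others. For $0<|\gamma|<1$, take
$$s_j=(\gamma^j,\gamma^{j^2}),\qquad \Phi(u,v)=(\gamma u,\gamma u^2v),\qquad D(u,v)=(u^2,v^4).\tag{1.3}$$

Our main result, Theorem 2.10, says that nothing essentially different can occur. For every noncritical doubling algorithm there is an $e$ such that, for each $i$ and all large $j$, every entry of $s_{ej+i}-s_*$ equals $U(j)/(1+V(j))$. Here $U$ and $V$ are finite sums of terms
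$$p(j)\,\gamma_1^{\,j}\gamma_2^{\,j^2}\cdots\gamma_l^{\,j^l},\qquad p\in\mathbb C[j],\quad \gamma_1,\dots,\gamma_l\in\mathbb C^*,\quad |\gamma_l|<1.\tag{1.4}$$
We assume no composition law, and $\Phi'(s_*)$ may be singular or resonant. The theorem restricts the Galois group of $s_*$. This determines the least size of a noncritical doubling algorithm for (1.1) with generic data and at least seven complex solutions (Theorem 3.3), and singles out the equation of [21] (Theorem 3.4).

The closest rigidity results that we know concern compatible pairs of *linear* difference equations in one variable. They are due to Schäfke and Singer [19] and to de Shalit and Gutiérrez [6], and Lemma 2.2 is a statement of this type in several variables. We also adapt the counting of orbits of divisors in [5], the treatment of algebraic functional equations going back to Eisenstein and Mahler [14], and the rationality argument of Borel and Dwork [7]. Galois groups were used in [15] to bound from below the size of the eigenvalue problems needed for a computational task.

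The remainder of this section fixes notation. Section 2 proves the structure theorem, Section 3 applies it to (1.1), and Section 4 states what remains open.

### 1.1 Preliminary concepts

We identify sequences that agree for all large $j$. Put $(\sigma g)_j=g_{j+1}$, $(\tau_eg)_j=g_{ej}$ and $\tau=\tau_2$, so that
$$\sigma\tau_e=\tau_e\sigma^e .$$
*Thinning* means replacing $(s,\Phi,D)$ by $(\tau_es,\Phi^e,D)$ and applying $\tau_e$ to all auxiliary sequences. It preserves (1.2) and the limit.

Let $\Gamma\subset\mathbb C^*$ be a finitely generated torsion-free group. The *monomials* $\gamma_1^j\cdots\gamma_r^{j^r}$ with $\gamma_l\in\Gamma$ form a group $\Lambda_r\cong\Gamma^r$. The *degree* of a monomial other than $1$ is the largest $l$ with $\gamma_l\ne1$. The monomial is *small* if $|\gamma_l|<1$ for this $l$. We may always adjoin finitely many numbers to $\Gamma$, since a thinning removes any torsion that appears.

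Let $\mathcal A_r=\mathbb C[j][\Lambda_r]$ be the group ring and $k_r$ its field of fractions. Thus $\mathcal A_r$ is a Laurent polynomial ring over $\mathbb C[j]$ in the variables $\gamma^{j^l}$, with $\gamma$ in a basis of $\Gamma$. On this ring $\sigma$ is an automorphism and $\tau_e$ is finite and étale. Let $\mathfrak n_r$ be the $\mathbb C[j]$-span of the small monomials, and set
$$\mathcal R_r=(1+\mathfrak n_r)^{-1}\mathcal A_r,\qquad \mathcal N_r=(1+\mathfrak n_r)^{-1}\mathfrak n_r .$$
Elements of $\mathcal R_r$ define sequences, bounded by $\exp(O(j^r))$ if $r\geq1$. Elements of $\mathcal N_r$ tend to zero.

**Lemma 1.2.**

1. No nonzero proper ideal of $\mathcal A_r$, or of a $\sigma$-stable localization of it, is mapped into itself by a positive power of $\sigma$.
2. If $0\ne g\in\mathcal R_r$, then $|g_j|\ge\exp(-Cj^r)$ for some $C$ and infinitely many $j$.
3. A $\sigma$-semilinear endomorphism $\phi$ of a finitely generated torsion $\mathcal R_r$-module is nilpotent.

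*Proof.* Part 1 is clear for $r=0$. Let $r\geq 1$. In a nonzero $\sigma^e$-stable ideal choose a nonzero $g=\sum g_\gamma\gamma^{j^r}$, with $g_\gamma\in\mathcal A_{r-1}$, that has the fewest terms and has $g_1\ne0$. The coefficients $g_1$ of all elements of the ideal supported in the same set form a stable ideal. By induction we may therefore take $g_1=1$. Minimality gives $\sigma^eg=g$. Each nonzero $g_\gamma$ then generates a stable ideal, so it is a unit. Hence $g_\gamma\gamma^{j^r}$ is a $\sigma^e$-invariant multiple of a monomial, which forces $\gamma=1$. So $g=1$.

It follows that every $g\neq0$ satisfies a finite identity
$$1=\sum_{i\ge0} h_i\,\sigma^ig.\tag{1.5}$$
This gives part 2, which is trivial for $r=0$. For part 3, if $g$ annihilates the module, then $g,\sigma g,\dots,\sigma^ig$ annihilate the image of $\phi^i$. ∎

In particular, $\mathcal R_r$ is a ring of sequences, the fixed field of $\sigma$ in $k_r$ is $\mathbb C$, and every prime divisor of $\mathcal A_r$ has an infinite $\sigma$-orbit.

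For a vector $\rho$ over $k_r$, write its entries in lowest terms as $U_i/V_i$ with $U_i,V_i\in\mathcal A_r$. Let $\Lambda(\rho)$ be generated by the quotients of monomials occurring in one pair $(U_i,V_i)$. Coprime elements stay coprime under flat extensions. Hence $\Lambda(\rho)$ is the smallest group $\Lambda$ such that $\mathbb C(j,\Lambda)$ contains the entries of $\rho$, and $\Lambda(\tau_e\rho)=\tau_e\Lambda(\rho)$.

A *difference module* over $k=k_r$ is a finite-dimensional space $N$ with a bijective $\sigma$-semilinear map $\phi$. If $N=kh$ and $\phi h=ah$, we call $a$ a *multiplier* of $N$. The modules obtained from $N$ by sums, tensor products, duals and subquotients correspond to the representations of a linear algebraic group $G(N)$, the Galois group. Its dimension is that of the Picard–Vessiot ring of $N$ [18, Chapter 1].

We write $\tau_e^*N$ for $k\otimes_{\tau_e}N$ with the map $\sigma\otimes\phi^e$. This operation consists of iterating $\phi$ and making a finite extension of scalars. So $G(\tau_e^*N)$ is a subgroup of finite index in $G(N)$.

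**Lemma 1.3.** If $\sigma$ maps $\mathbb C(\rho)$ into itself, then $\operatorname{rank}\Lambda(\rho)\le\operatorname{trdeg}\mathbb C(\rho)$. The same bound holds for the degree of every monomial in $\Lambda(\rho)$.

*Proof.* Modulo constants, $\sigma$ acts on $\Lambda_r$ by a unipotent matrix $T$. The derivations of $k_r$ over $\mathbb C(j)$ form a difference module under conjugation by $\sigma$. It has a basis of invariant elements, namely $\xi\mu=c(T^j\mu)\mu$ with $c\in\operatorname{Hom}(\Lambda_r,\mathbb C)$. Here $c(T^j\mu)$ is a polynomial in $j$.

The derivations that annihilate $\rho$ form a submodule of codimension at most $\operatorname{trdeg}\mathbb C(\rho)$, and this submodule is also spanned by invariant elements. If such a $\xi$ annihilates $U_i/V_i$, then $V_i$ divides $\xi V_i$. Comparing supports gives $\xi V_i=\kappa V_i$ with $\kappa\in\mathbb C[j]$, and then $\xi U_i=\kappa U_i$. So $\xi$ annihilates $\Lambda(\rho)$, which proves the rank bound.

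Finally, $\Lambda(\rho)$ is $T$-stable. If it contains a monomial of degree $l$, it contains monomials of degrees $l-1,\dots,1$, and these $l$ monomials are independent. ∎

## 2 Theoretical analysis

We approximate $s_j$ successively on the scales $\exp(-j),\exp(-j^2),\dots$. On each scale we linearize along the current approximation, expand the error in a series, and prove that the series is rational.

### 2.1 Related linear difference equations

In this subsection $k=k_r$ and $\mathcal A=\mathcal A_r$.

**Lemma 2.1.** For every difference module $N$, the group $G(\tau_e^*N)$ is connected for some $e$.

*Proof.* It suffices to trivialize a module with finite Galois group. Its Picard–Vessiot ring has a factor $k'$ that is a finite field extension of $k$, stable under a power of $\sigma$. The branch divisor of $k'$ over $\mathcal A$ is periodic, hence empty. By purity, $k'$ defines an unramified cover of the product of a line and a torus, so it lies in an extension generated by roots of monomials.

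Thus, for sufficiently divisible $e$, the map $\tau_e$ extends to an embedding $\iota:k'\to k$. The finitely many such extensions are permuted by $\iota\mapsto\sigma\iota\sigma^{-e}$. Hence $\sigma(\tau_{e'}\iota)=(\tau_{e'}\iota)\sigma^{ee'}$ for some $e'$. The map $\tau_{e'}\iota$ then sends a fundamental matrix of the module to a fundamental matrix over $k$ of its pullback by $\tau_{ee'}$. ∎

A basis of $N$ spans a lattice $L_{\mathfrak p}$ over the local ring of each prime divisor $\mathfrak p$ of $\mathcal A$. Call the orbit of $\mathfrak p$ *regular* if
$$\phi^{2i}L_{\sigma^{-i}\mathfrak p}=L_{\sigma^i\mathfrak p}\qquad\text{for all large } i,$$
and *singular* otherwise. Equivalently, an orbit is regular if its lattices become $\phi$-invariant after finitely many of them are changed. This does not depend on the basis. Only finitely many orbits are singular, and regularity passes to sums, tensor products, duals and subquotients.

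The orbit of $\mathfrak q$ is singular for $\tau_e^*N$ exactly when that of $\tau_e^{-1}\mathfrak q$ is singular for $N$. Moreover $\tau_e^{-1}\sigma\mathfrak q=\sigma^e\tau_e^{-1}\mathfrak q$. Each $\sigma$-orbit splits into $e$ orbits of $\sigma^e$, so
$$\#\{\text{singular orbits of }\tau_e^*N\}\ \ge\ e\cdot\#\{\text{singular orbits of }N\}.\tag{2.1}$$

**Lemma 2.2.** If $\tau_e^*N\cong N$ for some $e\ge2$, then the identity component of $G(N)$ is solvable.

*Proof.* Build $k$ from $\mathbb C$ by adjoining $j$ and then the other variables in order of degree. Every intermediate field is stable under $\sigma$ and $\tau_e$, and (2.1) holds over it. We use induction along this tower. Over $\mathbb C$, Galois groups are commutative.

Let the current field be $k'(u)$. The operation $\tau_e^*$ permutes the composition factors of $N$. After replacing $e$ by a power, we may therefore assume that $N$ is irreducible, of rank $d$. By (2.1) it has no singular orbit.

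Let $\nu$ be the valuation at $u=\infty$, or at $u=0$ if $u\neq j$. It is $\sigma$-invariant, and $\nu\circ\tau_e=e'\nu$ with $e'\ge1$. Put $\lambda(N)=\lim_i\nu(\phi^i)/i$, where $\nu(\phi^i)$ is the least valuation of a matrix entry. Then $\lambda(\tau_e^*N)=ee'\lambda(N)$. Hence $\lambda(N)=0$, and likewise $\lambda(\det N)=0$.

For a cyclic vector $h$, write $\phi^dh=\sum_{i<d}a_i\phi^ih$. The Newton polygon formula gives $\lambda(N)=\min_i\nu(a_i)/(d-i)$, while $\lambda(\det N)=\nu(a_0)$. So $h,\dots,\phi^{d-1}h$ span a $\phi$-invariant lattice at $\nu$.

These lattices extend $N$ to a $\phi$-equivariant vector bundle on $\mathbb P^1_{k'}$. The bundle splits into line bundles, and the sum of those of highest degree is $\phi$-stable. By irreducibility all degrees are equal. Rescaling the lattice at infinity makes the bundle trivial. Its global sections form a difference module $N'$ over $k'$ with $N=k'(u)\otimes N'$.

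The leading coefficient at infinity of an isomorphism $\tau_e^*N\to N$ is a nonzero morphism $\tau_e^*N'\to N'\otimes L$, where $L$ has rank one. Both modules are irreducible, so this is an isomorphism. Hence $\tau_e^*\operatorname{End}N'\cong\operatorname{End}N'$, and induction applies to $\operatorname{End}N'$. Since $G(N')$ is a central extension of $G(\operatorname{End}N')$ and contains $G(N)$, the claim follows. ∎

**Lemma 2.3.** Suppose that every composition factor of $\tau^*N$ occurs in a tensor power of $N$. Then, for some $e$, every composition factor of $\tau_e^*N$ has rank one and has a multiplier in $\mathbb C^*\Lambda_r$.

*Proof.* By semisimplification and Lemma 2.1, we may assume that $G=G(N)$ is connected and reductive. Then $\tau^*N$ is semisimple and corresponds to a representation of $G$. Its singular orbits are among those of $N$, so (2.1) shows that there are none.

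Suppose that $G$ has a simple adjoint quotient $S$, and let $N'$ correspond to the adjoint representation of $S$. Each $(\tau^*)^iN'$ also corresponds to the adjoint representation of a quotient of $G$ isomorphic to $S$. There are finitely many such representations, so two of these modules are isomorphic. This contradicts Lemma 2.2.

Hence $G$ is a torus and all factors have rank one. The divisor of a multiplier $a$ has sum zero along every orbit. Since $\mathcal A$ is factorial, $a$ is a unit times $\sigma g/g$ for some $g\in k^*$. Changing the generator removes the last factor. ∎

The next lemma excludes nontrivial summations.

**Lemma 2.4.** Put $\Theta g=\tau(g+\sigma g)$. Let $g\in k$, and extend $\sigma$ to $k[Y_0,\dots,Y_d]$ by $\sigma Y_i=Y_i+\Theta^ig$. If this ring has a nonzero proper $\sigma$-stable ideal, then $g\in(\sigma-1)k$.

*Proof.* The Picard–Vessiot ring of these equations has dimension at most $d$. So their Galois group lies in a hyperplane of the additive group $\mathbb C^{d+1}$, and a nontrivial constant linear combination of the $\Theta^ig$ lies in $(\sigma-1)k$. The map $\Theta$ acts on $k/(\sigma-1)k$. Hence the classes of all $\Theta^ig$ span a finite-dimensional space.

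Let $E_g$ be the module with $\phi h_0=h_0$ and $\phi h_1=h_1+gh_0$. Then $\tau^*E_g=E_{\Theta g}$. The number of singular orbits of $E_{\Theta^ig}$ is bounded in $i$, so by (2.1) $E_g$ has none. Intersecting its invariant local lattices gives a finitely generated $\phi$-invariant $\mathcal A$-module $L$. By Lemma 1.2, the only nonzero invariant fractional ideal is $\mathcal A$. Therefore $L\cap kh_0=\mathcal Ah_0$, and $L$ contains an element of $h_1+kh_0$. This shows that the class of $g$ has a representative in $\mathcal A$.

If $\sigma y-y\in\mathcal A$, the ideal of denominators of $y$ is stable, so $y\in\mathcal A$. Thus $\mathcal A/(\sigma-1)\mathcal A$ embeds in $k/(\sigma-1)k$. It is a direct sum over the $\sigma$-orbits of monomials, taken modulo constants.

The finite orbits are the single monomials $\gamma^j$. They contribute nothing, since $\sigma-1$ is onto on $\mathbb C[j]\gamma^j$. On the infinite orbit of $\mu$, each class has a unique representative $p(j)\mu$. The map $\Theta$ sends it to two terms lying in the distinct orbits of $\tau\mu$ and $\tau\sigma\mu$, and different orbits give disjoint pairs. So $\Theta$ doubles the number of orbits supporting a class. This number is bounded on a finite-dimensional space, so it is zero for $g$. ∎

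### 2.2 Construction of the linearized problem

Fix a noncritical doubling algorithm. From now on, (1.2) is needed only for large $j$.

**Lemma 2.5.** After thinning, $s$ is a polynomial image of a noncritical doubling algorithm whose terms lie on a normal irreducible affine variety $X$. We have $\dim X\le m$, the maps $\Phi$ and $D$ are dominant on $X$, and $D\Phi=\Phi^2D$ on $X$.

*Proof.* By the Noetherian property, we can thin so that all sufficiently late tails of all the sequences $\tau_es$ have the same Zariski closure $X_0$. Then $\Phi$ and $D$ are dominant on $X_0$, and $D\Phi=\Phi^2D$ there. Some power $\Phi^e$ preserves every component. So a tail of $\tau_es$ lies in one component, and $X_0$ is irreducible.

Both maps lift to the normalization $X\to X_0$ over their domains of definition. Choose a large $j_0$ such that $s_{2j_0}$ is a normal point. Lift $s_{j_0}$ arbitrarily, and lift the later terms by means of $\Phi$. The doubling identity holds at $j_0$ because $s_{2j_0}$ has only one lift. It then holds for all $j\ge j_0$.

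Normalization is finite, so the lifted sequence approaches the finite fibre over $s_*$ geometrically. The lift of $\Phi$ maps this fibre into itself. After another thinning, the lifted sequence therefore converges to one point. Embed $X$ in an affine space, and extend both maps to rational maps defined at that point. ∎

We work with this new algorithm, in $\mathbb C^{m'}$, and translate its limit to $0$. For $r\ge0$, consider the following statement, understood up to thinning.

$(\mathrm H_r)$ *There are a vector $\hat s$ over $\mathcal N_r$ and a constant $c>0$ such that $s_j-\hat s_j=O(\exp(-cj^{r+1}))$.*

The statement $(\mathrm H_0)$ holds with $\hat s=0$. **In Lemmas 2.6–2.9 we fix $r\ge1$ and assume $(\mathrm H_{r-1})$.** Write $\mathcal R=\mathcal R_{r-1}$ and $k=k_{r-1}$. By Lemma 1.2(2),
$$\hat s\in X(k),\qquad \sigma\hat s=\Phi(\hat s),\qquad \tau\hat s=D(\hat s).\tag{2.2}$$

Let $M$ be the module of row vectors $\mathcal R^{m'}$ modulo the gradients $G'(\hat s)$ of the polynomials $G$ that vanish on $X$. The chain rule shows that $\phi(\ell)=\sigma(\ell)\Phi'(\hat s)$ defines a semilinear map of $M$.

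**Lemma 2.6.** After thinning and enlarging $\Gamma$, there are monomials $\chi_1,\dots,\chi_p\in\Lambda_r$ such that the following hold.

1. Every nonzero quotient of $(M,\phi)$ on which $\phi$ is injective contains an $h\ne0$ with $\phi h=(\sigma\chi_i/\chi_i)h$ for some $i$.
2. $\phi^tM=\phi^{t+1}M$ for some $t\geq1$.

*Proof.* Let $M^\flat$ be the quotient of $M$ by the elements annihilated by a power of $\phi$. It is torsion-free by Lemma 1.2(3), and $N=k\otimes M^\flat$ is a difference module.

Let $(\mathcal O,I)$ and $(\mathcal O',I')$ be the local rings of $X_k$ at $\hat s$ and at $\tau\hat s$. They carry the operators $g\mapsto\sigma(g)\circ\Phi$ and $g\mapsto\sigma(g)\circ\Phi^2$ respectively, where $\sigma$ acts on coefficients. With these operators, $I/I^2=k\otimes M$ and $I'/I'^2=\tau^*(I/I^2)$. Composition with $D$ is an equivariant local injection $\mathcal O'\to\mathcal O$.

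We use Zariski's subspace theorem [1, §10]. For a local inclusion of local domains essentially of finite type over a field, it says that if the smaller ring is analytically irreducible, then its adic topology is induced by that of the larger ring. It applies because $X$ is normal, and gives $I^d\cap\mathcal O'\subset I'^2$ for some $d$.

Thus $\tau^*(I/I^2)$ is a subquotient of $\mathcal O/I^d$. The graded pieces of $\mathcal O/I^d$ are quotients of symmetric powers of $I/I^2$. Discarding the composition factors on which $\phi$ is nilpotent, we see that $N$ satisfies the hypothesis of Lemma 2.3.

So, after thinning, the factors of $N$ have rank one and multipliers in $\mathbb C^*\Lambda_{r-1}$. Such a multiplier is the exponential of a polynomial in $j$ of degree less than $r$. Summing this polynomial, enlarging $\Gamma$ and thinning again, we write the multiplier as $\sigma\chi_i/\chi_i$.

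A quotient $M'$ as in part 1 is torsion-free, and $k\otimes M'$ is a quotient of $N$. So $k\otimes M'$ contains an $h$ of the required kind. The ideal $\{g\in\mathcal R:gh\in M'\}$ is nonzero and $\sigma$-stable, so $h\in M'$.

For part 2, let $L\subset N$ be the reflexive hull of $M^\flat$. Then $\phi L\subset L$. The determinant of this map has an effective divisor with sum zero along each orbit, so it is a unit and $\phi L=L$. On the torsion module $L/M^\flat$, the map $\phi$ is thus both onto and nilpotent. Hence $M^\flat=L$ and $\phi M^\flat=M^\flat$. Now take $t$ such that $\phi^t$ annihilates the kernel of $M\to M^\flat$. ∎

### 2.3 Expansion of the error

Put $u_\gamma=\gamma^{j^r}$. For a sequence $g$ define
$$v(g)=\liminf_{j\to\infty}\,(-j^{-r}\log|g_j|).$$
For vectors, use the norm in place of the absolute value. Let $\mathcal F^c$ and $\mathcal F^{>c}$ consist of the sequences with $v\ge c$ and with $v>c$.

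Grade the ring $\mathcal P=\bigoplus_{\gamma\in\Gamma}\mathcal Ru_\gamma$ by giving $\mathcal Ru_\gamma$ the *order* $-\log|\gamma|$. Let $\mathcal P_c$ be the part of order $c$. Taking homogeneous components in (1.5) shows that $v=c$ on $\mathcal P_c\setminus\{0\}$. So $\mathcal P$ embeds in the graded ring $\bigoplus_c\mathcal F^c/\mathcal F^{>c}$.

We shall use the following observation twice. The ring generated by $\mathcal R_r$ and the sequences $g(s)$, with $g$ rational and defined at $0$, is $\tau$-stable. It is a quotient of a domain of finite transcendence degree. So there is a $d$ such that each of its elements $h$ satisfies
$$P(h,\tau h,\dots,\tau^dh)=0\quad\text{for some nonzero complex polynomial }P.\tag{2.3}$$

Let $S$ be the monoid generated by those coefficients $\gamma_r$ of $\chi_1,\dots,\chi_p$ that have modulus less than one.

**Lemma 2.7.** There is a formal series $f=\hat s+\sum_{\gamma\in S\setminus\{1\}}f_\gamma u_\gamma$, with $f_\gamma\in\mathcal R^{m'}$, whose truncations by order satisfy $v(s-f_{\le c})>c$ for every $c\geq0$.

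*Proof.* Suppose that $s=\hat s+z+y$, where $v(y)=c\in(0,\infty)$ and $z$ is a finite sum of terms of orders in $(0,c)$. Initially $z=0$. By (2.2) and Taylor's formula, the entries of
$$\sigma y-\Phi'(\hat s)y\qquad\text{and}\qquad G'(\hat s)y\quad(G|_X=0)$$
lie in $\mathcal P+\mathcal F^{>c}$. They also lie in $\mathcal F^c$, hence in $\mathcal P_c+\mathcal F^{>c}$. So $\ell\mapsto\ell y$ is an equivariant homomorphism
$$M\longrightarrow\mathcal F^c/(\mathcal P_c+\mathcal F^{>c}).$$
We claim that it is zero.

Suppose not. The map $\sigma$ is injective on the target, so Lemma 2.6(1) applies to the image. It gives a sequence $h=\ell y/\chi_i\in\mathcal F^{c'}$, where $c'=c-v(\chi_i)$, such that
$$h\notin\mathcal P_{c'}+\mathcal F^{>c'},\qquad \sigma h-h\in g+\mathcal F^{>c'},\qquad g\in\mathcal P_{c'} .$$
Let $Y_i$ be the class of $\tau^ih$ in order $2^{ri}c'$ of the graded ring. Then $\sigma Y_i=Y_i+\Theta^ig$. The part of lowest weight of (2.3) is a nonzero relation among the $Y_i$. Their ideal of relations over $\mathcal P$ is $\sigma$-stable and meets $\mathcal P$ trivially.

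By Lemma 2.4, $g=\sigma g_1-g_1$ with $g_1\in k_r$. The ideal of denominators of $g_1$ in $\mathcal P$ is stable, so $g_1\in\mathcal P$, and we may take $g_1\in\mathcal P_{c'}$. Now $(\sigma-1)(h-g_1)\in\mathcal F^{>c'}$. Sum this relation from $j$ to infinity if $c'\ge0$, and from a fixed index to $j$ if $c'<0$. We obtain $h-g_1\in\mathcal F^{>c'}$, up to an additive constant when $c'=0$. This contradicts the choice of $h$ and proves the claim.

Hence $y$ agrees modulo $\mathcal F^{>c}$ with a vector over $\mathcal P_c$, which we add to $z$. Let $z_\gamma$ be a nonzero component of this vector in $(\mathcal Ru_\gamma)^{m'}$. Suppose that $\gamma$ is not a product of indices that occurred earlier. Then Taylor's formula gives $\sigma z_\gamma=\Phi'(\hat s)z_\gamma$ and $G'(\hat s)z_\gamma=0$. Applying Lemma 2.6(1) to the image of $\ell\mapsto\ell z_\gamma$, we find that $\mathcal Ru_\gamma$ contains some $\chi_i$.

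So all indices lie in $S$. Their orders form a discrete set, and the process either stops with $v(y)=\infty$ or passes every finite order. ∎

### 2.4 Rationality of the expansion

**Lemma 2.8.** The series $f$ is the expansion of a vector $\tilde s$ over $\mathcal N_r$. In particular, $v(s-\tilde s)=\infty$.

*Proof.* We may assume that $S\neq\{1\}$. Put $\mathcal B=\bigoplus_{\gamma\in S}\mathcal Ru_\gamma$. Expansions are unique, so $\sigma f=\Phi(f)$ and $\tau f=D(f)$ in the domain of formal series.

Thus $\sigma$ and $\tau$ are endomorphisms of finite degree of the field $\mathbb C(f)$. Taking degrees in $\sigma\tau=\tau\sigma^2$ shows that $\sigma$ has degree one. Therefore
$$f\text{ is a rational function of }\sigma^tf\text{ for every }t\ge1.\tag{2.4}$$

*Step 1: a recursion for the coefficients.* For each entry $y$ of $f$, choose a relation $P(y,\tau y,\dots,\tau^dy)=0$ over $\mathbb C$, with first $d$ and then $\deg P$ minimal. Since $\tau$ is injective, $P$ involves its first variable. So the series $\partial_0P(y,\dots,\tau^dy)$ is nonzero.

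Choose a homomorphism $\omega:\Gamma\to\mathbb Z$ that is positive on $S\setminus\{1\}$ and has a unique minimum on the support of each of these finitely many series. To obtain it, perturb $-\log|\cdot|$ to an injective real homomorphism, approximate this by a rational one, and clear denominators.

Introduce a variable $w$ by $u_\gamma\mapsto u_\gamma w^{\omega(\gamma)}$, with $\sigma w=w$ and $\tau w=w^{2^r}$. Then
$$y=\sum_h y_hw^h,\qquad \partial_0P(y,\dots,\tau^dy)=a\,u_\gamma w^{L-1}+O(w^L),$$
where $y_h\in\mathcal B$ and $0\ne a\in\mathcal R$. Write $y=\sum_{h\le L}y_hw^h+w^Lg$, with $g=O(w)$. Expand $P$ in powers of $g,\tau g,\dots$ and divide by $u_\gamma w^{2L-1}$. This gives
$$a\,g=w\,Q(w,g,\tau g,\dots,\tau^dg),\tag{2.5}$$
where $Q$ is a polynomial over $\mathcal P$.

Let $\Delta_J=\det(y_{i+l-1})_{i,l=1}^J$. In each term of this determinant the indices sum to $J^2$. In Steps 2 and 3 we construct, on a ring containing the relevant coefficients, a submultiplicative norm $|\cdot|$ and a real function $\beta\le\log|\cdot|$ on nonzero elements. They will have three properties:

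- (a) $\beta$ is additive on products.
- (b) There is a $C$ such that $\beta(\Delta_J)\ge-CJ^2$ whenever $\Delta_J\neq0$.
- (c) For each $\varrho>1$ there is a $t$ such that $|\sigma^ty_h|\le\varrho^{-h}$ for all $h\ge1$ and all entries $y$.

*Step 2: the case $r\ge2$.* Count degrees in $j$ and the variables of $\Lambda_{r-1}$, ignoring the $u_\gamma$. The map $\tau$ multiplies these degrees by at most $2^{r-1}$. Multiply (2.5) by a common denominator, so that $a$ and the coefficients of $Q$ are polynomials of degree at most $C_0$, and $ay_1,\dots,ay_L$ are polynomials. Put
$$d_h=\prod_{i\ge0}(\tau^ia)^{\lfloor h/2^{ri}\rfloor}.$$
Then $\deg d_h\le2C_0h$, and
$$d_hd_{h'}\mid d_{h+h'},\qquad \tau^id_h\mid d_{2^{ri}h},\qquad a\,d_{h-1}\mid d_h .$$

By (2.5), $ag_h$ is a sum of coefficients of $Q$ multiplied by products $\prod_l\tau^{i_l}g_{h_l}$ with $\sum_l2^{ri_l}h_l\le h-1$. By induction, $d_hg_h$ is a polynomial of degree at most $\deg d_h+2C_0h$. Indeed, a factor with $i_l=0$ contributes at most $2C_0h_l$ to the excess over $\deg d_h$. A factor with $i_l\geq1$ contributes at most $2^{(r-1)i_l}4C_0h_l\le2C_02^{ri_l}h_l$. Hence $d_hy_h$ and $d_{J^2}\Delta_J$ are polynomials of degrees $O(h)$ and $O(J^2)$.

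Let $\nu$ be the monomial valuation that gives $\gamma^{j^{r-1}}$ the weight $\omega(\gamma)$ and all other variables the weight zero. The degree bounds give $\nu(y_h)\ge-Ch$, and $\nu(\Delta_J)\le CJ^2$ if $\Delta_J\ne0$. Also $\nu(\sigma^ty_h)=\nu(y_h)+trh$. So we can take $\beta=\log|\cdot|=-\nu$.

*Step 3: the case $r=1$.* Now $a\in\mathbb C[j]$, and we take it monic. Replace the other complex coefficients of $a$ and $Q$ by indeterminates $Z_i$. On $\mathbb Z[Z,j][\Lambda_1]$ use the weighted $\ell^1$ norm in which $Z_i$, $j$ and $u_\gamma$ have norms $2$, $T$ and $1$.

For large $T\geq2$, expanding $1/a$ in powers of $1/j$ shows that the Euclidean quotient $\operatorname{quo}_a$ has operator norm at most $2$. The coefficients are integers, so every polynomial $z$ satisfies $\|\tau z\|\le2^{\deg_jz}\|z\|\le\|z\|^2$. On series use the norm $\sum\|g_h\|\epsilon^h$. Then $\tau$ preserves the unit ball, and for small $\epsilon$ so does
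$$g\mapsto w\operatorname{quo}_aQ(w,g,\dots,\tau^dg).$$
The iterates of this map from $0$ converge $w$-adically to a series that specializes to the series $g$ of (2.5).

Call the degree of an integer polynomial plus the logarithm of the sum of the absolute values of its coefficients its *height*. Replace $j$ and the variables of $\Lambda_1$ by complex numbers algebraically independent over all the constants involved. We have shown that $y_h$ is the value, at a fixed finite list $\xi$ of complex numbers, of an integer polynomial of height $O(h)$. So $\Delta_J$ is such a value with height $O(J^2)$. Include in $\xi$ a basis of $\Gamma$, its inverses, and the coefficients in (2.4) for $t=1$. By iteration, (2.4) holds over $\mathbb Z[\xi]$ for every $t$.

Let $\vartheta$ be a transcendence basis of $\mathbb Q(\xi)$. By the implicit function theorem, the entries of $\xi$ and their conjugates over $\mathbb Q(\vartheta)$ extend holomorphically to a neighbourhood of a small closed polydisc centred at $\vartheta$. This embeds $\mathbb Z[\xi]$ in a ring of holomorphic functions. Let $|\cdot|$ be the supremum norm, and let $\beta$ be the mean of the logarithm of the modulus over the distinguished boundary. Property (a) is clear.

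If the polydisc is small enough, there is a $\theta_1<1$ with $|\gamma|\le\theta_1^{\omega(\gamma)}$ for all $\gamma\in S$. Hence $|\sigma^ty_h|\le(C(1+t)^C\theta_1^t)^h$, which gives (c).

For (b), choose a nonzero $\kappa\in\mathbb Z[\vartheta]$ such that each $\kappa\xi_i$ is integral over $\mathbb Z[\vartheta]$. Let $z\neq0$ be a value of height at most an integer $H$. The field norm of $\kappa^Hz$ is a nonzero integer polynomial in $\vartheta$ of degree $O(H)$. By Jensen's formula, applied one variable at a time, its logarithmic mean is at least $-O(H)$. Every conjugate of $\kappa^Hz$ is bounded by $\exp(O(H))$ on the polydisc. So $\beta(z)\ge-O(H)$, which gives (b).

*Step 4: the determinants vanish.* Fix $\varrho>1$. By (2.4) and (c), $y=E/F$ for two series whose coefficients have norm at most $C_\varrho\varrho^{-h}$. After cancelling a power of $w$, we have $F_0\ne0$.

Form the matrix whose columns are the first $2J$ coefficients of $w^iF$ and $w^iE$, for $0\le i<J$. Factoring out the triangular matrix of multiplication by $F$ shows that its determinant is $\pm F_0^{2J}\Delta_J$. Expanding the same determinant gives
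$$|F_0^{2J}\Delta_J|\le(2J)!\,C_\varrho^{2J}\varrho^{-J^2}.$$
The constant $C$ in (b) does not depend on $\varrho$. Taking $\log\varrho>C$, we conclude from (a) and (b) that $\Delta_J=0$ for all large $J$.

By Kronecker's theorem, the $y_h$ eventually satisfy a linear recurrence with coefficients in $\mathcal B$. Take a nonzero $\omega$-homogeneous component of this recurrence and put $w=1$. This gives $Vy=U$ with $U,V\in\mathcal B$ and $V\ne0$.

Let $\mathfrak b$ be the ideal of the Noetherian ring $\mathcal B$ generated by the $u_\gamma$ with $\gamma\ne1$. Then $U\in V\mathcal B+\mathfrak b^i$ for all $i$. By Krull's intersection theorem, $(1+z)y\in\mathcal B$ for some $z\in\mathfrak b$. So the entries of $f-\hat s$ lie in $(1+\mathfrak b)^{-1}\mathfrak b\subset\mathcal N_r$. ∎

### 2.5 The structure theorem

It remains to show that the error jumps to the next scale, and that the process stops.

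**Lemma 2.9.** The statement $(\mathrm H_r)$ holds with $\tilde s$. If $\tilde s=\hat s$, then $s=\hat s$.

*Proof.* By Lemma 1.2(2), $\tilde s$ is an orbit of $\Phi$ on $X$. Put $y=s-\tilde s$ and $\eta_j=\|s_j-\hat s_j\|+\|\tilde s_j-\hat s_j\|$, so that $v(\eta)>0$. For fixed $i$, and for $G$ vanishing on $X$,
$$\sigma^iy=(\Phi^i)'(\hat s)y+O(\eta\|y\|),\qquad G'(\hat s)y=O(\eta\|y\|).$$
Lemma 2.6(2) therefore gives
$$\|y_{j+t}\|\le\exp(Cj^{r-1})\big(\|y_{j+t+1}\|+\eta_j\|y_j\|\big).$$
When $r=1$, the module $M$ is defined over $\mathbb C$, so the first factor is indeed a constant.

Put $w_j=\exp(C'j^r)\|y_j\|$, which tends to zero for every $C'$. For large $C'$,
$$w_{j+t}\le\tfrac12w_{j+t+1}+T_j\eta_jw_j,\qquad T_j=\exp(O(j^{r-1})).$$
With $W_j=\sup_{i\ge j}w_i$, this gives
$$W_{j+t}\le2W_j\sup_{i\ge j}T_i\eta_i.\tag{2.6}$$
Hence $W_{j+t}\le\exp(-cj^r)W_j$ for some $c>0$ and all large $j$. Iterating proves $(\mathrm H_r)$.

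Now let $\tilde s=\hat s$, and suppose that $y$ is not eventually zero. Then $\eta=\|y\|$, and (2.6) gives $0<W_{j+t}\le2W_j^2$ for large $j$. So $-\log W_j$ grows at least exponentially, and the supremum $W_j$ is attained at an index in $[j,j+t)$. Since $\|y_{j+1}\|=O(\|y_j\|)$, we obtain $\log\|y_j\|\sim\log W_j$. Consequently
$$\log\|y_{2j}\|\,/\,\log\|y_j\|\longrightarrow\infty.\tag{2.7}$$

Take $d$ as in (2.3). By compactness, there are a constant $c>0$ and finitely many linear forms such that, for any $d+1$ vectors, one of the forms satisfies $|\ell(x)|\ge c\|x\|$ on all of them. For each $j$, choose such a form for $y_j,y_{2j},\dots,y_{2^dj}$, and evaluate at $j$ the relation (2.3) for $\ell(y)$. By (2.7), a single term dominates the sum of the others when $j$ is large. This is a contradiction. ∎

**Theorem 2.10 (Structure of noncritical doubling algorithms).** For every noncritical doubling algorithm of size $m$ there is an $e\ge1$ with the following property. For each $0\le i<e$, every entry of $s_{ej+i}-s_*$ equals
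$$\frac{U(j)}{1+V(j)}$$
for all large $j$, where $U$ and $V$ are finite sums of terms (1.4) with $1\le l\le m$.

Conversely, let $U$ and $V$ be any finite sums of terms (1.4). Then $U/(1+V)$ is a rational function, defined at the limit, of the terms of some noncritical doubling algorithm.

*Proof.* Apply Lemmas 2.6–2.9 for $r=1,2,\dots$. If $\tilde s\ne\hat s$ at stage $r$, then $\tilde s$ is not a vector over $k_{r-1}$, by Lemma 1.2(2). So $\Lambda(\tilde s)$ contains a monomial of degree $r$, and Lemma 1.3 gives $r\le\dim X\le m$.

Hence $\tilde s=\hat s$ at some stage $r\le m+1$, and then $s=\hat s$ by Lemma 2.9. Returning to the original algorithm through Lemma 2.5, we find that $\tau_es-s_*$ is a vector over $\mathcal N_m$. The same holds for $\Phi^i(\tau_es)-s_*$, because $\Phi$ is defined at $s_*$.

For the converse, choose a finite set $\Sigma$ in the punctured unit disc that contains the leading numbers $\gamma_l$ and generates a group containing all the other $\gamma_i$. Use as variables the sequences
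$$j^a\gamma^{j^l}\prod_{i<l}\ \prod_{\gamma'\in\Sigma}(\gamma')^{n_{i,\gamma'}j^i},\qquad \gamma\in\Sigma,\quad 1\leq l\le r,\quad 0\leq a\le a_0,\quad |n_{i,\gamma'}|\le B_l ,$$
where $i\geq1$. They tend to zero geometrically, and for large bounds $U$ and $V$ are linear combinations of them.

The map $\tau$ sends a variable of degree $l$ to a constant times a product of $2^l$ such variables. For the monomial part $\mu$ of a variable, $\sigma\mu/\mu$ is constant if $l=1$. If $l\ge2$, it is a constant times a product of $l$ variables of degree $l-1$, provided $B_{l-1}$ is large in terms of $B_l$. So $\sigma$ and $\tau$ act on the variables by polynomial maps. ∎

**Remark 2.11.** Suppose that $\Phi'(s_*)$ is nonsingular. Deleting the terms with $l\ge2$ gives another orbit, at distance $O(\exp(-cj^2))$ from the first, and local invertibility forces the two to coincide. In that case only quotients of linear recurrence sequences occur, as for SDA. Example (1.3) shows that the higher terms are needed in general.

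## 3 Doubling algorithms for quadratic vector equations

### 3.1 The field generated by the limit

**Theorem 3.1.** Consider a noncritical doubling algorithm of size $m$ in which $s_1$ and $\Phi$ have coefficients in a field $K\subset\mathbb C$. Then the entries of $s_*$ lie in a finite Galois extension $L$ of $K$ whose group embeds in $GL_d(\mathbb Z)$ for some $d\le m$.

*Proof.* We may assume that $K$ is finitely generated. After thinning, $s$ is a vector $\rho$ over $k_m$. By Lemma 1.3, $\Lambda=\Lambda(\rho)$ has rank $d\le m$. Write the entries of $\rho$ in lowest terms as $U_i/V_i$, with $U_i,V_i\in\mathbb C[j][\Lambda]$.

Order the monomials by a lexicographic group order in which every small monomial is less than $1$. Since $U_i/V_i-s_{*,i}\in\mathcal N_m$, the largest monomial of $V_i$ does not occur in $U_i-s_{*,i}V_i$. So $s_{*,i}$ is a ratio of coefficients of $U_i$ and $V_i$. Thinning preserves this fact.

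An automorphism $g$ of $\mathbb C$ over $K$ acts on sequences term by term and fixes $s$. So $g\rho$ and $\rho$ coincide after a thinning $\tau_e$ that removes the torsion of $\Gamma\cdot g\Gamma$. Hence $\tau_eg\Lambda=\tau_e\Lambda$. It follows that each number $\gamma_l$ occurring in a monomial of $\Lambda$ has only countably many images under such automorphisms. It is therefore algebraic over $K$.

Replace $\Gamma$ by the group generated by all conjugates of these numbers, and thin once to remove its torsion. Now every $g$ acts on $k_m$, fixes $\rho$, and preserves $\Lambda$. The numbers $\gamma_l$ occurring in $\Lambda$ generate a finite Galois extension $L$ of $K$, and its group acts faithfully on $\Lambda\cong\mathbb Z^d$.

If $g$ fixes $L$, it multiplies the pair $(U_i,V_i)$ by a unit and preserves its support. That unit is therefore a constant. So $g$ fixes all ratios of coefficients, and in particular $s_{*,i}$. Hence $s_{*,i}\in L$. ∎

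We need a known fact about finite linear groups. We include the argument, which is that of Feit and Tits [9].

**Lemma 3.2.** If a finite subgroup of $GL_d(\mathbb Z)$ maps onto the symmetric group $\mathfrak S_\delta$, where $\delta\ge7$, then $d\ge\delta-1$.

*Proof.* For $\delta=7$, an element of order $7$ forces $d\ge6$. Let $\delta\ge8$. Among finite groups $G\subset GL_d(\mathbb C)$ that map onto the alternating group $\mathfrak A_\delta$, minimize first $d$ and then $|G|$. Suppose that $d\le\delta-2$.

The kernel $N$ lies in the Frattini subgroup, so it is nilpotent, and it contains every proper normal subgroup. Thus every nontrivial quotient of $G$ maps onto $\mathfrak A_\delta$. It follows that $G$ is irreducible and primitive, so its abelian normal subgroups lie in the scalar centre $Z$.

If $N=Z$, we contradict the classical fact that a faithful projective representation of $\mathfrak A_\delta$ has degree at least $\delta-1$ when $\delta\ge8$ [20]. Otherwise choose $E\subset N$, normal in $G$ and minimal among such subgroups properly containing $Z$. The commutator makes $E/Z$ a nondegenerate symplectic space $\mathbb F_p^{2a}$, with $p^a\le d$. The group $G$ acts on it irreducibly, hence nontrivially. So
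$$\delta!/2\le|Sp_{2a}(p)|,\qquad \delta\ge\max(8,p^a+2).$$
This is impossible. For $p^a\le7$ the symplectic group has order at most $720$. For $p^a=8$ its order is $1451520<10!/2$. For $p^a\ge9$ its order is less than $p^{a(2a+1)}<(p^a+2)!/2$. ∎

### 3.2 The least size of a doubling algorithm

Let $K_0\subset\mathbb R$ be a countable field containing the coefficients of $q$ and any other constants that we allow an algorithm to use. Call $(A,b)$ *generic* if its entries are algebraically independent over $K_0$. Almost all real data are generic. Put $K=K_0(A,b)$, and let $\delta$ be the number of complex solutions of (1.1) for generic data.

**Theorem 3.3.** Let $(A,b)$ be generic, let $x_*$ be a real solution of (1.1), and suppose that $\delta\ge7$. The least size of a noncritical doubling algorithm that computes $x_*$ over $K$ is $\delta-1$.

*Proof.* The solutions correspond to the intersection of the irreducible variety $\{(x,q(x))\}\subset\mathbb C^{2n}$ with the generic affine subspace $\{(x,Ax-b)\}$. So $\delta$ is the degree of this variety. By the uniform position theorem, a generic zero-dimensional linear section of an irreducible complex variety has the full symmetric group as its Galois group. See [3, Chapter III, §1] and [11]; Bertini's theorem reduces the statement to curves.

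Hence $K(x_*)$ has degree $\delta$ over $K$, and its Galois closure has group $\mathfrak S_\delta$. The lower bound follows from Theorem 3.1 and Lemma 3.2.

For the upper bound, write $K(x_*)=K(\alpha)$ and choose a rational number $c$ close to $\alpha$. A high power $\eta$ of $1/(\alpha-c)$ has modulus larger than the sum of the moduli of its other conjugates. In the algebra $K(\alpha)\otimes_K\mathbb C\cong\mathbb C^\delta$, with coordinates taken from a $K$-basis, put
$$s_j=\frac{\eta^j}{\operatorname{Tr}\eta^j},\qquad \Phi(y)=\frac{\eta y}{\operatorname{Tr}(\eta y)},\qquad D(y)=\frac{y^2}{\operatorname{Tr}y^2}.$$
This is a noncritical doubling algorithm on the hyperplane $\operatorname{Tr}y=1$, which has dimension $\delta-1$. Its limit is the idempotent belonging to the given embedding of $K(\alpha)$. So the $K$-linear form $y\mapsto\operatorname{Tr}(x_{*,i}y)$ takes the value $x_{*,i}$ at the limit. This construction does not need $\delta\geq7$. ∎

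**Theorem 3.4.** Let $n\ge5$, and let the components of $q$ be linearly independent. Let $(A,b)$ be generic and let $x_*$ be a real solution of (1.1). A noncritical doubling algorithm of size at most $n$ computes $x_*$ over $K$ if and only if
$$q(x)=\ell(x)Bx$$
for a nonzero linear form $\ell$ and an invertible matrix $B$. In that case, linear changes of the equations and unknowns bring (1.1) to the form $\tilde Ax-(\mathbf 1^Tx)x=\tilde b$.

*Proof.* The projective closure of the graph of $q$ spans $\mathbb P^{2n}$ and has codimension $n$. So $\delta\ge n+1$. If the algorithm exists, Theorem 3.3 excludes $\delta\ge n+2$.

By the theorem of del Pezzo and Bertini [8], a variety that spans its ambient space and has degree equal to its codimension plus one is a quadric, a cone over the Veronese surface, or a rational normal scroll. The first two have codimensions $1$ and $3$. So our variety is a scroll, and it is covered by linear spaces of dimension $n-1$.

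Thus $q$ is affine on some affine hyperplane, and it vanishes on the parallel hyperplane $\ell=0$. This gives $q(x)=\ell(x)Bx$, and $B$ is invertible because the components are independent.

Conversely, for such a $q$ each solution gives an eigenvector $(1,x^T)^T$ of
$$\begin{pmatrix}0&\ell\\-B^{-1}b&B^{-1}A\end{pmatrix}.$$
So $\delta\le n+1$, and the construction in Theorem 3.3 applies. ∎

**Example 3.5.** Let $n\ge3$, and suppose that $q$ has no nonzero complex zero. This holds for general $q$, and for the entrywise square $q(x)=x\circ x$. Bézout's theorem gives $\delta=2^n$, so the least size is $2^n-1$. Riccati equations avoid this bound because their linear part is not generic.

**Example 3.6.** The extinction equation of a Markovian binary tree [16] is (1.1) with $b=A\mathbf 1-q(\mathbf 1)$. Take $n$ and $q$ as in Example 3.5, and let $A$ be generic. The substitution $y=\mathbf 1-x$ gives $q(y)=A'y$ with $A'$ generic.

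The map $y\mapsto[y:q(y)]$ is injective for $y\neq0$. So the nonzero solutions form a generic linear section of an irreducible variety in $\mathbb P^{2n-1}$, and by Bézout's theorem there are $2^n-1$ of them. The proof of Theorem 3.3 shows that the least size for a real solution other than $\mathbf 1$ is $2^n-2$.

## 4 Conclusions

We have determined the form of the sequences generated by noncritical doubling algorithms, with no condition on the derivatives at the limit. For quadratic vector equations with generic data and at least seven complex solutions, this gives the exact number of variables that such an algorithm needs when it is rational in the data. The number is exponential in general. Under the hypotheses of Theorem 3.4, the equation studied by Wang, Kim and Meng is the only one for which $n$ variables suffice.

The lower bounds do not restrict Newton's method, which is not required to interpolate a slower iteration. The structure theorem does not cover sequences that converge sublinearly, as happens in the critical case, or maps that are undefined at the limit. Their classification is left open.
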